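# Sharp Stagnation Levels for Iterated Gauss-Seidel GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterated Gauss-Seidel GMRES algorithm of Thomas, Carson, Rozložník, Carr and Świrydowicz orthogonalizes each Krylov vector with two Gauss-Seidel sweeps. In their experiments, the relative Arnoldi residual does not stagnate above machine precision. We determine how far this property extends in a normwise rounding model with error level $\eta$, for matrices of order $n$ and condition number $\kappa$ with $n^3\eta\kappa$ small. Up to powers of $n$, the worst-case stagnation level is $\eta^2\kappa^{3/2}+(\eta\kappa)^3$. The guarantee of reaching the rounding level therefore ends at $\kappa\approx\eta^{-2/3}$. Two Jacobi sweeps give the larger level $(\eta\kappa)^2$. Solving with the full Gram matrix needs no further synchronization and gives $\eta^2\kappa$. We find the sharp exponents for every fixed number $p\ge2$ of sweeps. For infinitely many precisions $\varepsilon$, the term $\varepsilon^2\kappa^{3/2}$ is attained in binary floating-point arithmetic with rounding to nearest.

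## 1. Introduction

Let $A$ be a real nonsingular $n\times n$ matrix with condition number $\kappa$, and let $Ax=b$ be solved by GMRES [13] from $x_0=0$. In exact arithmetic, $k$ steps produce the Arnoldi expansion $AV_k=V_{k+1}H_{k+1,k}$. Convergence is usually monitored through the relative Arnoldi residual

$$\tau_k=\min_y\|e_1-H_{k+1,k}\,y\|,\qquad \tau_0=1. \tag{1.1}$$

A minimizer $y_k$ gives the iterate $x_k=\|b\|V_ky_k$. We study (1.1) for the computed Hessenberg matrix.

With Householder orthogonalization, $\tau_k$ vanishes by step $n$, and Drkošová et al. [4] proved backward stability. With one modified Gram-Schmidt (MGS) sweep, orthogonality is lost as the residual decreases, and $\tau_k$ may stagnate well above the unit roundoff $\varepsilon$. This behavior was explained by Greenbaum et al. [7], Paige and Strakoš [11], and Paige et al. [10]. Gratton et al. [6] extended the one-sweep analysis to inexact inner products.

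Ruhe [12] identified classical and modified Gram-Schmidt with Jacobi and Gauss-Seidel sweeps for the normal equations. Thomas et al. [15] combined this with the low-synchronization projector of Świrydowicz et al. [14] to obtain IGS-GMRES. They reported that with two sweeps, $\tau_k$ continues to decrease even for very ill-conditioned matrices.

Their orthogonality bound assumes that $[\,b,\ AV_k\,]$ is numerically nonsingular. The bounds of Giraud et al. [5] and Carson et al. [2] for reorthogonalized classical Gram-Schmidt need the same assumption. It fails once the backward error is of order $\varepsilon$, when $\tau_k$ may still be of order $\varepsilon\kappa$. These results therefore do not determine how far $\tau_k$ falls afterwards, and they do not distinguish two Gauss-Seidel sweeps from two Jacobi sweeps.

### Contributions

We consider a fixed number $p\ge2$ of sweeps per step, with no test for near breakdown. Adaptive schemes such as that of Daniel et al. [3] are outside our scope. Let $\eta$ be the error level in the normwise model of Section 2, and define $\Phi$ as follows.

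| Sweep | $\Phi(\eta,\kappa)$ | $\Phi$ for $p=2$ |
|---|---|---|
| Jacobi | $\eta^p\kappa^{1+1/(p-1)}$ | $(\eta\kappa)^2$ |
| Gauss-Seidel | $\eta^p\kappa^{1+1/(2p-2)}+\eta^{p+1}\kappa^{1+2/(p-1)}$ | $\eta^2\kappa^{3/2}+(\eta\kappa)^3$ |
| Full Gram matrix | $\eta^p\kappa$ | $\eta^2\kappa$ |

If $n^3\eta\kappa$ is small, every run reaches $\tau_k\le Cn^{p+5}\Phi$ within $n$ steps (Theorem 3.1). Conversely, if $\kappa$ is large and $\eta\kappa\log^3\kappa$ is small, there are systems of order $O(\log\kappa)$ and admissible errors for which $\tau_k\ge c\,\Phi$ at every step (Theorem 4.1). For infinitely many precisions, the Jacobi level and the first Gauss-Seidel term are attained by actual floating-point rounding (Theorem 4.2).

Thus the observation in [15] holds for $\kappa$ up to about $\varepsilon^{-2/3}$, and the exponent $2/3$ cannot be increased. The backward stability of IGS-GMRES is not in question here.

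Section 2 describes the sweeps, and Section 3 derives the upper bounds. The examples are constructed in Section 4, and one is written out for double precision in Section 5.

*Notation.* Unmarked norms are 2-norms. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $p$. In particular, they hide no powers of $n$. All algorithmic quantities are the computed ones.

## 2. Iterated Gram-Schmidt Algorithms

Let $L_k$ be the strictly lower triangular part of $V_k^TV_k$. Split $I+L_k+L_k^T=M_k-N_k$, where

$$M_k=I\ \ \text{(Jacobi)},\qquad M_k=I+L_k\ \ \text{(Gauss-Seidel)},\qquad M_k=I+L_k+L_k^T\ \ \text{(full)}.$$

Put $K_k=N_kM_k^{-1}$, which is zero for the full variant. If $\ell=V_k^Tv_{k+1}$, block multiplication gives

$$K_{k+1}=\begin{bmatrix}K_k&-\ell\\-\ell^T&0\end{bmatrix}\ \text{(Jacobi)},\qquad
K_{k+1}=\begin{bmatrix}K_k+\ell\ell^TM_k^{-1}&-\ell\\0&0\end{bmatrix}\ \text{(Gauss-Seidel)}. \tag{2.1}$$

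Step $k$ starts from a vector $u^{(0)}$ with $\|u^{(0)}-Av_k\|\le\eta\|A\|$. For $j=1,\dots,p$, it performs the sweep

$$\begin{aligned}
M_kr^{(j)}&=V_k^Tu^{(j-1)}+d^{(j)},\\
u^{(j)}&=u^{(j-1)}-V_kr^{(j)}+f^{(j)},
\end{aligned}\qquad \|d^{(j)}\|,\ \|f^{(j)}\|\le\eta\big(\|u^{(j-1)}\|+\|r^{(j)}\|\big). \tag{2.2}$$

The new column of $H$ has subdiagonal entry $\gamma_k\ge0$, and

$$\Big\|H_{1:k,k}-\sum_jr^{(j)}\Big\|\le\eta\sum_j\|r^{(j)}\|,\qquad \|\gamma_kv_{k+1}-u^{(p)}\|\le\eta\gamma_k. \tag{2.3}$$

Every basis vector satisfies $|\,\|v_i\|^2-1|\le\eta$.

A *run* is a sequence of such steps. It ends if $u^{(p)}=0$, in which case $\gamma_k=0$ and we speak of breakdown. The full variant also ends once $\|L_{k+1}\|_F>1/8$.

These are normwise bounds of the kind used in [15, Section 3]. By the standard bounds for inner products, triangular solves and Cholesky solves [8, Chapters 3, 8 and 10], floating-point arithmetic satisfies them for $k\le n$ with $\eta=Cn^2\varepsilon$. Lagging the normalization changes only the constant. The two-reduce IGS-GMRES [15, Algorithm 4.1] is therefore the Gauss-Seidel case with $p=2$.

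We first describe the effect of $p$ sweeps on an arbitrary input. Suppose that $\|L_k\|\le1/8$ and that $\eta$ is small. Then all $r^{(j)}$ and $u^{(j)}$ are $O(\|u^{(0)}\|)$. Write $g_j=V_k^Tu^{(j)}$. Since $V_k^TV_k=M_k-N_k+O(\eta)$, (2.2) gives

$$r^{(j)}=M_k^{-1}g_{j-1}+O(\eta\|u^{(j-1)}\|),\qquad g_j=K_kg_{j-1}+O(\eta\|u^{(j-1)}\|).$$

The first relation implies $\|u^{(j-1)}\|\lesssim\|g_{j-1}\|+\|u^{(j)}\|$. Downward induction on $j$, using the second relation, then gives $\|u^{(j-1)}\|\lesssim\|g_{j-1}\|+\|u^{(p)}\|$.

The error in $g_j$ can thus be written as $\Delta_jg_{j-1}+O(\eta\|u^{(p)}\|)$ for a matrix $\Delta_j=O(\eta)$. Composing the sweeps, we obtain

$$V_k^Tu^{(p)}=(K_k+\Delta_p)\cdots(K_k+\Delta_1)\,V_k^Tu^{(0)}+O(\eta\|u^{(p)}\|). \tag{2.4}$$

No lower bound on $\|u^{(p)}\|$ is needed, so (2.4) remains valid under arbitrarily severe cancellation.

## 3. Rounding Error Analysis

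Scale $A$ so that $\|A\|=1$, and assume $n^3\eta\kappa\le c$. Put

$$\ell_j=V_j^Tv_{j+1},\qquad \omega_k=\sum_{j<k}\|\ell_j\|\ \ge\ \|L_k\|_F .$$

Suppose that $k\le n$ and $\omega_k\le1/8$. The model gives $AV_k=V_{k+1}H_{k+1,k}+O(\sqrt n\,\eta)$, where we take $v_{k+1}=0$ at breakdown. Hence $\sigma_{\min}(H_{k+1,k})\gtrsim1/\kappa$.

The factor by which the residual decreases at step $k$ is the modulus of the $k$th Givens sine [13]. This equals $\gamma_k$ divided by the modulus of the last diagonal entry of the triangular factor, so it is at most $\gamma_k/\sigma_{\min}(H_{k+1,k})$. Therefore

$$\tau_k\lesssim\kappa\gamma_k\tau_{k-1}. \tag{3.1}$$

In particular, $\tau_k>0$ excludes breakdown. By (2.3) and (2.4), there is then a constant $C_1\ge1$ such that

$$\|\ell_k-\pi_k/\gamma_k\|\le C_1\eta,\qquad \pi_k=(K_k+\Delta_p)\cdots(K_k+\Delta_1)g_0,\qquad \|g_0\|\lesssim1. \tag{3.2}$$

With $c_1$ small and $C_2$ large, set

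$$\theta=c_1/n^2,\qquad \lambda=(\theta/\kappa)^{1/(p-1)},\qquad \beta=C_2(n\eta)^p\kappa,$$

and

$$\omega_*=\lambda\ \ \text{(Jacobi)},\qquad \omega_*=\min\{\lambda^{1/2},\lambda^2/\eta\}\ \ \text{(Gauss-Seidel)},\qquad \omega_*=1/16\ \ \text{(full)}.$$

The implied constants in the induction below do not depend on $c_1$ or $C_2$. Taking $c$ small after $c_1$ has been fixed, we have $2nC_1\eta\le\lambda\le\omega_*\le1/16$.

Assume, for a contradiction, that

$$\tau_k>n\beta/\omega_*\quad\text{at every executed step }k\le n. \tag{3.3}$$

We prove by induction that the run continues and that

$$\|\ell_j\|\le C_1\eta+\beta/\tau_j,\qquad j=1,\dots,n. \tag{3.4}$$

If (3.4) holds for $j<k$, monotonicity of $\tau_j$ gives

$$\omega_k\le(k-1)\,(C_1\eta+\beta/\tau_{k-1})\le2\omega_*. \tag{3.5}$$

It suffices to show that

$$\|\pi_k\|\lesssim(n\eta)^p+\lambda^{p-1}n\beta/\tau_{k-1}. \tag{3.6}$$

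Indeed, (3.1) then bounds $\|\pi_k\|/\gamma_k$ by $C\big((n\eta)^p\kappa+\theta n\beta\big)/\tau_k\le\beta/\tau_k$.

For the full variant, or when $\omega_k\le2nC_1\eta$, each factor in $\pi_k$ is $O(n\eta)$, and (3.6) holds. In the remaining cases, (3.5) gives

$$\omega_k\tau_{k-1}\le2n\beta, \tag{3.7}$$

so it is enough to prove $\|\pi_k\|\lesssim\lambda^{p-1}\omega_k$. This is immediate if $\omega_k\le2\lambda$, which completes the induction for Jacobi sweeps.

### Gauss-Seidel sweeps with $\omega_k>\lambda$

Let $i<k$ be the last index with $\omega_i\le\lambda$. This index remains fixed for the rest of the run. Partition after row and column $i$:

$$L_k^T=\begin{bmatrix}U_{11}&U_{12}\\0&U_{22}\end{bmatrix},\qquad \|U_{11}\|\le\lambda,\qquad\|U_{12}\|\le\omega_k.$$

We show that the trailing block stays small. For $j>i$, let $\ell_j'$ consist of entries $i+1,\dots,j$ of $\ell_j$, and add to the induction the assertion

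$$\|\ell_j'\|\le C_1\eta+(\eta/\lambda)\,\beta/\tau_j. \tag{3.8}$$

For $i<j<k$, these bounds give $\|U_{22}\|\le nC_1\eta+(\eta/\lambda)n\beta/\tau_{k-1}$. Set $\nu=\|U_{22}\|+\eta\omega_k/\lambda$. Then

$$\nu\lesssim\lambda,\qquad \nu\,\tau_{k-1}\lesssim n^2\eta\beta/\lambda. \tag{3.9}$$

The first inequality follows from (3.3), (3.5) and $\omega_*\le\lambda^2/\eta$. The second follows from (3.7) and its consequence $\tau_{k-1}\le2n\beta/\lambda$.

The matrix $M_k^{-1}$ is block lower triangular, with diagonal blocks $O(1)$ and off-diagonal block $O(\omega_k)$. Since $K_k=-L_k^TM_k^{-1}$ and $\omega_k^2\le4\lambda$,

$$K_k+\Delta_j=\begin{bmatrix}O(\lambda)&O(\omega_k)\\O(\nu\lambda/\omega_k)&O(\nu)\end{bmatrix}
=S\begin{bmatrix}O(\lambda)&O(\lambda)\\O(\nu)&O(\nu)\end{bmatrix}S^{-1},\qquad S=\begin{bmatrix}(\omega_k/\lambda)I&0\\0&I\end{bmatrix}.$$

Here $\|S^{-1}\|\le1$. Multiplying the $p$ factors shows that the leading part of $\pi_k$ is $O(\lambda^{p-1}\omega_k)$ and that its trailing part $\pi_k'$ is $O(\lambda^{p-1}\nu)$. This proves (3.6). Moreover, (3.1) and (3.9) give

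$$\|\pi_k'\|/\gamma_k\lesssim\theta\nu\,\tau_{k-1}/\tau_k\lesssim c_1(\eta/\lambda)\beta/\tau_k,$$

which proves (3.8) for $j=k$ when $c_1$ is small.

The induction is complete in all three cases. It gives $\omega_{n+1}\le1/8$, so $V_{n+1}$ has $n+1$ linearly independent columns in $\mathbb R^n$. This is impossible, and (3.3) must fail. Since $n\beta/\omega_*\lesssim n^{p+5}\Phi$, we have proved the following.

**Theorem 3.1.** *Fix $p\ge2$ and one of the three sweeps, and suppose that $n^3\eta\kappa\le c$. Every run has a step $k\le n$ with $\tau_k\le Cn^{p+5}\Phi(\eta,\kappa)$.*

If the $d^{(j)}$ are the only errors, the Arnoldi expansion is exact. The true relative residual is then at most $\sqrt{k+1}\,\tau_k$.

## 4. Stagnation of Iterated GMRES

The examples begin with a small loss of orthogonality, whose creation lowers the residual to the level $\Phi$. Later steps amplify this loss while changing the residual only by a constant factor. When the Krylov space is exhausted, the sweeps are no longer accurate enough to produce the final drop of the residual.

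We treat Jacobi and Gauss-Seidel sweeps in two settings at once.

**(M)** We choose the errors $d^{(j)}$ in (2.2). All other errors, and all $d^{(j)}$ not mentioned below, are zero. Put $\delta=\eta$.

**(F)** Arithmetic is binary with $\varepsilon=2^{-t}$ and rounding to nearest. There is no underflow, overflow or fused multiply-add. Sums are accumulated from left to right. Vectors are normalized, immediately or with the lag of [15, Algorithm 4.1], by division by the square root of the sum of squares. We assume that

$$\chi=\mathrm{fl}\big(1/\mathrm{fl}(\sqrt2)\big)\quad\text{satisfies}\quad\delta:=1-\mathrm{fl}(2\chi^2)\in\{\varepsilon,\ 2\varepsilon,\ -2\varepsilon\}. \tag{4.1}$$

The examples have order $O(\log\kappa)$, so in (F) we take $\eta=C\varepsilon\log^2\kappa$.

Condition (4.1) holds in IEEE single and double precision, with $\delta=\varepsilon$ and $\delta=2\varepsilon$ respectively. It also holds for infinitely many $t$. To see this, write $\mathrm{fl}(\sqrt2)=\sqrt2+d$. Then $|d|/(2\varepsilon)$ is the nonzero distance from $2^{t-1}\sqrt2$ to the integers. When $t$ increases by one, a distance of at most $1/4$ doubles, and a distance in $(1/4,1/3)$ becomes larger than $1/3$. Hence $|d|\ge2\varepsilon/3$ infinitely often.

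For large such $t$, the identity $1/\mathrm{fl}(\sqrt2)=\mathrm{fl}(\sqrt2)/2-d+O(\varepsilon^2)$ gives $\chi=\mathrm{fl}(\sqrt2)/2-\varepsilon\operatorname{sign}d$. Thus $1.4\varepsilon<|2\chi^2-1|<1.9\varepsilon$, and rounding gives (4.1).

Throughout this section, $\kappa\ge C$ and $\eta\kappa\log^3\kappa\le c$. Let $\sigma\asymp1/\kappa$ be a power of two, and set

$$\omega_0=\begin{cases}C_0\,\sigma^{1/(p-1)}&\text{for Jacobi},\\ C_0\,\sigma^2/\eta&\text{for Gauss-Seidel in (M), if }p=2\text{ and }\sigma^2/\eta<\sigma^{1/2},\\ C_0\,\sigma^{1/(2p-2)}&\text{for Gauss-Seidel otherwise}.\end{cases} \tag{4.2}$$

We first fix a small constant $c_0$, then a large $C_0$, and then the constants in the assumptions on $\kappa$ and $\eta$. In particular, $\omega_0\ge C_0\sigma$, while $\omega_0/c_0$ and $\eta/\sigma$ are as small as required. Until the last column is chosen, implied constants do not depend on $c_0$ or $C_0$.

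### Reduction to Gram-Schmidt

We take

$$A=\begin{bmatrix}0&0&W\\B&0&0\\0&I&0\end{bmatrix},\qquad b=\begin{bmatrix}e_1\\0\\0\end{bmatrix}. \tag{4.3}$$

Denote the coordinate vectors in the second and third blocks by $\hat e_j$, and let $w_j=W\hat e_j$.

In (M), the blocks have order $m$ and $B=I$. The vectors $e_1,\dots,e_m$ are the coordinate vectors of the first block, and $a=e_2$.

In (F), the blocks have order $m+1$. The first block has coordinate vectors $e_1,e',e'',e_3,\dots,e_m$, and we put $a=e'+e''$ and $e_2=a/\sqrt2$. The other blocks have coordinates $0,\dots,m$. We set

$$w_0=e',\qquad Be'=\hat e_2+\hat e_0,\qquad Be''=-\hat e_0,\qquad Be_j=\hat e_j\quad(j\ne2).$$

The coordinates $e'$ and $e''$ undergo identical operations and so remain equal.

For $1\le j<m$, we will choose $w_j\in\operatorname{span}(e_1,\dots,e_{j+1})$ with a positive last coefficient. We will also choose $w_m\in\operatorname{span}(e_1,\dots,e_m)$. By induction, the basis vectors are

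$$v_{3j-2}=(q_j,0,0),\qquad v_{3j-1}=(0,\hat e_j,0),\qquad v_{3j}=(0,0,\hat e_j),\qquad j\le m.$$

Here $q_1=e_1$, and $q_{j+1}$ results from $p$ sweeps on $w_j$ against $Q_j=[q_1,\dots,q_j]$. The matrix $Q_m$ is upper triangular in the basis $(e_j)$, with positive diagonal entries $q_{jj}$.

Indeed, a sweep in the second or third block only deletes coordinates, which is exact. The subsequent normalization is exact because $\mathrm{fl}\big(\sqrt{\mathrm{fl}(x^2)}\big)=|x|$ in binary arithmetic with rounding to nearest [1]. The third block ensures that $w_j$ enters the sweeps unscaled even when normalization is lagged. If $q_{m+1}$ is produced, then $Bq_{m+1}$ is removed exactly, and the run breaks down at step $3m+1$.

Let $R$ be the $(m+1)\times m$ Hessenberg matrix of coefficients computed for $w_1,\dots,w_m$. Its subdiagonal will be positive, so $z_1=1$ and $z^TR=0$ define a vector $z$. After insertion of zeros for the second and third blocks, $z$ annihilates every column of $H$. Therefore

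$$\tau_k\ge1/\|z\|\quad\text{at every step}. \tag{4.4}$$

From now on, $L_k$, $M_k$ and $K_k$ refer to $Q_k$. Let $i_k$ denote the $k$th unit vector in the coefficient space, and write

$$\omega=\|L_k\|_F,\qquad \mu=\|K_k^{\,p}\,i_k\|.$$

We call $Q_k$ *primed* if $\mu\ge\sigma\omega$.

### The initial loss of orthogonality

Set

$$w_1=a,\qquad w_2=\sigma e_1+a+\alpha_1e_3.$$

Then $L_2=0$. After sweep $j$ on $w_2$, the remainder is $\delta^ja+\alpha_1e_3$. In (M), we arrange this by multiplying each coefficient of $q_2$ by $1-\eta$. In (F), it happens by itself. There $q_2=\chi a$, its first coefficient is $2\chi$, and the update leaves $(1-\mathrm{fl}(2\chi^2))a=\delta a$. Since $|\delta|$ is a power of two, the same rounding recurs in each sweep.

Choose a power of two $\alpha_1$ with $2\omega_0\le|\delta|^p\|a\|/\alpha_1<4\omega_0$. Then $Q_3$ has $\omega_0\le\omega\le5\omega_0$, and

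$$\alpha_1\asymp|\delta|^p/\omega_0\lesssim\sigma,\qquad z_2=0,\qquad |z_3|\asymp\sigma/\alpha_1. \tag{4.5}$$

By (2.1), we have $\mu=\omega^p$ for Jacobi and $\mu=\omega^{2p-1}$ for Gauss-Seidel. The latter exponent is the classical one for alternating projections between two subspaces [9]. Thus $Q_3$ is primed in the first and third cases of (4.2).

### Pairs of columns

Given $Q_k$ with $k$ odd and $\omega_0\le\omega\lesssim c_0$, append

$$w_k=e_k+e_{k+1},\qquad w_{k+1}=e_k+e_{k+1}+\alpha_ke_{k+2}. \tag{4.6}$$

Triangularity gives $Q_k^Tw_k=q_{kk}i_k$, where $q_{kk}\asymp1$. The remainder of $w_k$ has norm at least one, so (2.4) gives $Q_k^Tq_{k+1}=O(\mu+\eta)$. This vector has norm at most $\omega$, because $\mu\lesssim\omega^2$ and $\eta/\omega$ is small. By (2.1),

$$K_{k+1}=(K_k\oplus0)+O(\mu+\eta),\qquad Q_{k+1}^Tw_{k+1}=\big(q_{kk}i_k,\ O(1)\big). \tag{4.7}$$

The remainder of $w_{k+1}$ is $\xi+\alpha_ke_{k+2}$, with $\xi$ in the range of $Q_{k+1}$. The vector $\xi$ does not depend on $\alpha_k$, even in (F), because the sweeps multiply $\alpha_k$ only by zeros.

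Put $g=Q_{k+1}^T\xi$, so that $\|g\|\asymp\|\xi\|$. Applying (2.4) with $\alpha_k=0$ gives

$$g=q_{kk}\big(K_k^{\,p}i_k,\,0\big)+O\big(\omega(\mu+\eta)\big)+O(\eta\|g\|).$$

Consequently,

$$\|g\|\lesssim\mu+\omega\eta,\qquad\text{and}\qquad\|g\|\asymp\mu\ \text{ if }Q_k\text{ is primed}. \tag{4.8}$$

### Amplification

Suppose that $Q_k$ is primed and $\omega_0\le\omega\le c_0$. There are $p$ powers of two $\alpha_k$ with

$$4\omega\le\|g\|/\alpha_k<2^{p+2}\omega.$$

By (4.8), they satisfy $\sigma\lesssim\alpha_k\lesssim1$. For each of them,

$$\ell:=Q_{k+1}^Tq_{k+2}=sg+O(\eta),\qquad s=(\alpha_k^2+\|\xi\|^2)^{-1/2}=\alpha_k^{-1}\big(1+O(\omega^2)\big).$$

Hence $3\omega\le\|\ell\|\lesssim\omega$. Writing $\omega^+$ and $\mu^+$ for the quantities belonging to $Q_{k+2}$, we obtain

$$2\omega\le\omega^+\le2\|\ell\|\lesssim\omega. \tag{4.9}$$

We must now restore the primed property.

*Jacobi sweeps.* The matrix $K_{k+2}$ is symmetric. Jensen's inequality gives $\mu^+\ge\|K_{k+2}i_{k+2}\|^p=\|\ell\|^p$, which is at least $\sigma\omega^+$ by (4.2).

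*Gauss-Seidel sweeps, third case of (4.2).* By (2.1),

$$\mu^+=\|\varphi(\ell)\|,\qquad \varphi(x)=\big(K_{k+1}+xx^TM_{k+1}^{-1}\big)^{p-1}x. \tag{4.10}$$

Earlier rounding errors could cause cancellation in $\varphi$, but they cannot do so for all $p$ choices of $\alpha_k$. The vector $\varphi(sg)/s$ is a polynomial of degree $p-1$ in $s^2$. Its leading coefficient is $(g^TM_{k+1}^{-1}g)^{p-1}g$, which has norm $\asymp\|g\|^{2p-1}$.

The $p$ available values of $s^2$, and their pairwise distances, are all $\asymp(\omega/\|g\|)^2$. Expressing the leading coefficient as a divided difference shows that one choice gives $\|\varphi(sg)\|\gtrsim\omega^{2p-1}$.

Furthermore, $\varphi(\ell)-\varphi(sg)=O(\eta\omega^{p-1})$. This is negligible, because $\eta/\sigma$ is small and $\sigma\le\omega^{2p-2}\le\omega^p$. For that choice, $\mu^+\gtrsim C_0^{2p-2}\sigma\omega$. Hence $Q_{k+2}$ is primed when $C_0$ is large.

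### The term $(\eta\kappa)^3$

In the second case of (4.2), a fresh error restores the primed property. Suppose that $Q_k$ is not primed, that $\omega_0\le\omega\lesssim c_0$, and that the last row of $L_k$ has norm at least $\omega/2$. The last condition holds for $Q_3$ and, by (4.9), after each amplification. By (2.1), it implies $\|K_ki_k\|\ge\omega/2$.

Append a pair (4.6). By (4.7), the first sweep on $w_{k+1}$ leaves

$$Q_{k+1}^Tu^{(1)}=q_{kk}(K_ki_k,0)+O(\mu+\eta),$$

so $\|u^{(1)}\|\gtrsim\omega$. An error $d^{(2)}$ in the second sweep changes $g$ by $-Q_{k+1}^TQ_{k+1}M_{k+1}^{-1}d^{(2)}$. Every change whose norm is at most a small constant times $\eta\omega$ is therefore admissible.

Fix a large constant $T$. Since $\eta\omega\ge C_0\sigma^2$, for $C_0$ large in terms of $T$ we may replace $g$ by either of

$$g_\pm=g\pm T\sigma^2i_k.$$

By (4.8) and $T\sigma\le\omega$, we have $\|g_\pm\|\lesssim\sigma\omega$, with a constant independent of $T$. For each sign, choose $\alpha_k\asymp\sigma$ so that the remainder has norm exactly $\sigma$. Then $\ell_\pm=g_\pm/\sigma=O(\omega)$ and $\omega\le\omega^+\lesssim\omega$.

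Since $p=2$, (4.10) gives

$$\varphi(\ell_+)-\varphi(\ell_-)=2T\sigma\big(K_{k+1}i_k+O(\omega^2)\big).$$

By (4.7), this vector has norm at least $T\sigma\omega/2$. For one of the signs, $\mu^+\ge T\sigma\omega/4\ge\sigma\omega^+$, provided that $T$ is large. Thus $Q_{k+2}$ is primed.

### The last column

Each amplification at least doubles $\omega$. After $O(\log\kappa)$ pairs, we reach a primed $Q_k$ with $k\ge5$ and $c_0<\omega\lesssim c_0$. Set $m=k+1$ and

$$w_{m-1}=e_{m-1}+e_m,\qquad w_m=e_{m-1}+e_m+\alpha_*e_3.$$

For $0<\alpha_*\le\sigma$, the term $\alpha_*e_3$ adds only $O(\sigma\omega^p)=O(\omega\mu)$ in the derivation of (4.8). Hence $R_{m+1,m}\asymp\mu\ge c_0\sigma$, uniformly in $\alpha_*$. We may therefore choose a power of two $\alpha_*\asymp\sigma$ with $\alpha_*\le R_{m+1,m}/2$.

The inverse of $W$ can be read from

$$a=w_1,\qquad e_3=\frac{w_m-w_{m-1}}{\alpha_*},\qquad e_1=\frac{w_2-w_1-\alpha_1e_3}{\sigma},$$

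$$e_{j+2}=\frac{w_{j+1}-w_j}{\alpha_j}\quad(j=3,5,\dots,m-3),\qquad e_{j+1}=w_j-e_j\quad(j=3,5,\dots,m-1), \tag{4.11}$$

together with $e'=w_0$ in (F). Both $W$ and $W^{-1}$ have a bounded number of nonzeros in each row and column. Their entries are $O(1)$ and $O(1/\sigma)$ respectively. The formula for $e_3$ shows that $\|W^{-1}\|\gtrsim1/\sigma$. Thus $\kappa(A)\asymp\kappa$.

### The residual

Define $\zeta=\sum_{j\le m}\zeta_je_j$ by $Q_m^T\zeta=z_{1:m}$. Since $q_3\in\operatorname{span}(e_2,e_3)$, (4.5) gives $\zeta_1=1$, $\zeta_2=0$ and $|\zeta_3|\asymp\sigma/\alpha_1$.

The computed factorization satisfies $w_j=Q_{m+1}R_{:,j}+O(\eta)$. Hence $\zeta^Tw_j=O(\eta\|\zeta\|)$ for $1\le j<m$. By (4.11),

$$\zeta_4=-\zeta_3+O(\eta\|\zeta\|),\qquad \zeta_j=O(\eta\|\zeta\|/\sigma)\quad(j\ge5).$$

As $\sqrt m\,\eta/\sigma$ is small, it follows that $\|\zeta\|\asymp\sigma/\alpha_1$. The last column gives

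$$z_{m+1}=\zeta^Tq_{m+1}-\frac{\alpha_*\zeta_3+O(\eta\|\zeta\|)}{R_{m+1,m}}=O(\|\zeta\|). \tag{4.12}$$

Thus $\|z\|\asymp\sigma/\alpha_1$, and (4.4) yields

$$\tau_k\gtrsim\alpha_1/\sigma\asymp|\delta|^p\kappa/\omega_0\quad\text{at every step}. \tag{4.13}$$

In (M), substitution of (4.2) gives $\tau_k\gtrsim\Phi$. For Gauss-Seidel with $p=2$, (4.2) selects the larger term of $\Phi$. For $p\ge3$, the ratio of the second term to the first is $\eta\kappa^{3/(2p-2)}\le1$.

The same lower bound holds for the true residual in (M), where the factorization is exact and $n=3m$. For $k<n$, the vector $(\zeta,0,0)$ annihilates $AV_k$, so $\|b-Ax_k\|\ge1/\|\zeta\|$. For $k=n$, the residual is $Q_{m+1}z/\|z\|^2$. With $h=\zeta^Tq_{m+1}$, (4.12) holds without its error term and gives

$$\zeta^TQ_{m+1}z\ \ge\ \|z_{1:m}\|^2+h^2-|h\zeta_3|/2\ \ge\ \|z_{1:m}\|^2-\zeta_3^2/16\ \gtrsim\ \|\zeta\|^2 .$$

Hence $\|b-Ax_n\|\gtrsim1/\|z\|$.

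For Gauss-Seidel sweeps in (M), the final breakdown can also be avoided. An exact sweep annihilates every vector of the second block. It also annihilates $(q_2,0,0)$, which is orthogonal to its predecessors.

From step $n+1$ on, choose $d^{(j)}$ in each sweep so that the coefficient of $q_2$ decreases by a sufficiently small amount and the other coefficients are unchanged. Every new basis vector is then $(q_2,0,0)$, whose image lies in the second block. All new columns of $H$ are supported where the padded vector $z$ vanishes, so (4.4) persists for all $k$.

### Other correction matrices

Take (4.3) in (M) with $m=2$, $w_1=e_2$ and $w_2=\sigma e_1+e_2$. Use the same errors for $w_2$ as before. The first $n=6$ basis vectors are orthonormal, and $z=(1,0,-\sigma/\eta^p)$. Both the Arnoldi and the true residual are therefore $\gtrsim\eta^p\kappa$ through step $n$, where the full variant ends.

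The example applies to any rule for choosing $M_k$ that gives $M_k=I$ for an orthonormal basis. Collecting the results, we have two theorems.

**Theorem 4.1.** *Fix $p\ge2$ and one of the three sweeps. Let $\kappa\ge C$ and $\eta\kappa\log^3\kappa\le c$. There are a system of order $n\le C\log\kappa$ with $\kappa(A)\asymp\kappa$, and a run whose only errors are the $d^{(j)}$, such that*

$$\tau_k\ge c\,\Phi(\eta,\kappa)\ \text{ at every step},\qquad \frac{\|b-Ax_k\|}{\|b\|}\ge c\,\Phi(\eta,\kappa)\ \text{ for }k\le n.$$

*For Gauss-Seidel sweeps, the run can be chosen to be infinite. No rule for $M_k$ that gives $M_k=I$ on orthonormal bases can guarantee $\tau_k<c\,\eta^p\kappa$ within $n$ steps.*

**Theorem 4.2.** *Fix $p\ge2$ and Jacobi or Gauss-Seidel sweeps, executed in the floating-point arithmetic (F). Let $\kappa\ge C$ and $\varepsilon\kappa\log^5\kappa\le c$. There is a matrix of order at most $C\log\kappa$, with entries that are zero or signed powers of two and with $\kappa(A)\asymp\kappa$, such that for $b=e_1$ every step of the run satisfies*

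$$\tau_k\ge c\,\varepsilon^p\kappa^{1+1/(p-1)}\ \ \text{(Jacobi)},\qquad \tau_k\ge c\,\varepsilon^p\kappa^{1+1/(2p-2)}\ \ \text{(Gauss-Seidel)}.$$

*The run ends in a breakdown at which the bound still holds.*

In particular, fix $2/3<\vartheta<1$ and take $\kappa=\varepsilon^{-\vartheta}$. Along the precisions satisfying (4.1), we have $\varepsilon\kappa\to0$, while the smallest Arnoldi residual of IGS-GMRES, divided by $\varepsilon$, tends to infinity.

## 5. A Double Precision Example

The theorems have unspecified constants, so we write out one small instance. The figures below come from a leading-order hand calculation. They are not the output of a machine run, and the proofs do not use them.

Take (4.3) in setting (F) with $m=6$, so that $n=21$, and let

$$\begin{aligned}
w_1&=a,& w_2&=a+2^{-45}e_1+2^{-84}e_3,\\
w_3&=e_3+e_4,& w_4&=w_3+2^{-45}e_5,\\
w_5&=e_5+e_6,& w_6&=w_5+2^{-45}e_3.
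\end{aligned}$$

The condition number is of order $10^{14}$, and exact GMRES terminates at step 18.

With two Gauss-Seidel sweeps, the remainder of $w_2$ is $2^{-104}a+2^{-84}e_3$, so $|q_2^Tq_3|\approx2^{-19.5}$. The next pair cubes this quantity and divides it by $2^{-45}$, which gives $|q_2^Tq_5|\approx2^{-13.5}$. The subdiagonal entry at step 18 is then about $2^{-40.5}$.

Since $-z_3\approx z_4\approx2^{39}$ and the other entries of $z$ are much smaller, the Arnoldi residual stays near $2^{-39.5}\approx1.3\times10^{-12}$. It does so from step 9 until the breakdown at step 19.

## 6. Conclusions

In the normwise model, with $n^3\eta\kappa$ small and up to powers of $n$, two Gauss-Seidel sweeps have the worst-case stagnation level $\eta^2\kappa^{3/2}+(\eta\kappa)^3$. They guarantee an Arnoldi residual at the rounding level for $\kappa$ up to $\eta^{-2/3}$, compared with $\eta^{-1/2}$ for two Jacobi sweeps. Both exponents are optimal, even for actual floating-point rounding. When only the projection coefficients are inexact, the same levels govern the true residual.

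The remaining range $\eta^{-2/3}\ll\kappa\ll\eta^{-1}$ can be covered by a third sweep, or by replacing $I+L_k$ with $I+L_k+L_k^T$. The second change uses the inner products that IGS-GMRES already computes, and updating a Cholesky factor costs $O(k^2)$ operations per step. Its level $\eta^2\kappa$ is the best possible within $n$ steps for two sweeps whose correction reduces to the identity on orthonormal bases.

We have attained the term $(\eta\kappa)^3$ only with chosen errors, and we do not know whether rounding to nearest attains it. The one-reduce hybrid algorithm of [15] computes norms by a Pythagorean formula that need not satisfy (2.3), so its sharp level also remains open.
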